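# Oblivious and Causal Execution of Black-Box Service DAGs within a Polylogarithmic Factor of Capacity on Undirected Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—The maximum multi-commodity service DAG flow (MMCF-DAG) problem assumes that each function runs once, that data are only routed, and that the traffic and the DAGs are known in advance. We remove these assumptions for undirected networks with link and node capacities. Our benchmark is the capacity region over all protocols, including network coding, when functions are deterministic black boxes and packets are long. For a network with $k$ terminals, we give a polynomial-time policy that is within a factor $O(\log k)$ of this region for arbitrary DAGs. It uses only recomputation and multicast, and it is oblivious: it places each request without knowing any other traffic. The factor is optimal for policies of this kind. We then treat DAGs that unfold during execution, as under Mixture-of-Experts gating. Given bounds $h$ on the DAG size and $T$ on the number of stages, a causal oblivious policy is within a factor $O(\log k\log h\log^3(T+1))$ of protocols that know the future. Without recomputation, both factors are unbounded on two nodes. Storage, latency, and control traffic are not constrained.**

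## I. Introduction

AI services are executed as directed acyclic graphs (DAGs) of functions over networks with limited bandwidth and processing power. An operator needs to know how much demand such a network can carry, and how to carry it.

Li and Zhang [1] formalized this question as the MMCF-DAG problem. They pack *valid mappings*, which assign one node to each function and one path to each dependency. Their $(1-\epsilon)$-approximation runs in polynomial time when the DAG has bounded treewidth.

Three issues separate this problem from the operator's question. First, valid mappings do not determine the capacity. Running a function twice can raise throughput by an arbitrary factor (Theorem 4), and a network may also multicast or code its data. Second, the packing depends on the whole set of commodities and must be revised when they change. Third, the DAG may be unknown when a request arrives. In a Mixture-of-Experts (MoE) model, a motivating workload of [1], the gate must run before the experts are known.

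We show that all three issues can be resolved together on undirected networks, with a polylogarithmic loss.

### A. Related Work

*1) Maximum flow for computation graphs:* Shah *et al.* [2] maximized the rate of tree-shaped computations. For DAGs, the guarantees in [1] and in the queue-based controller of Li *et al.* [3] use an exact mapping oracle whose runtime is exponential in the treewidth [4]. Both execute each function once. Vyavahare *et al.* [5] allowed recomputation and multicast, without processing limits. They solved two-node networks and proved MAX SNP-hardness for three nodes. For general DAGs, their ratio is $O(\Delta\log|V|)$, where $\Delta$ is the maximum out-degree, and it holds only against a restricted class of schedules.

*2) Network coding for computing:* Appuswamy *et al.* [6] studied cut-set bounds for computing a target function. Kannan and Viswanath [7] approached such bounds within logarithmic factors on undirected networks, by packing computation trees for special function classes. These models do not charge for processing.

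*3) Oblivious and online algorithms:* Räcke [8] gave $O(\log|V|)$-competitive oblivious routing, and Englert *et al.* [9] obtained $O(\log k)$ for $k$ terminals. Maggs *et al.* [10] used decomposition trees for data management. Even *et al.* [11] placed requests online, with each request fully specified on arrival. Alon *et al.* [12] studied online cut problems in undirected graphs.

To our knowledge, these lines of work give no oblivious guarantee for general service DAGs, and no throughput guarantee for general DAGs revealed during execution.

### B. Contribution

In routing, the demand that must cross a network cut is fixed. For a service DAG, it can be traded against computation on either side of the cut. Different cuts prefer different tradeoffs, and the preferences change as the DAG grows. Our main task is to make these choices agree across cuts and remain stable over time.

- We bound the rates of all black-box protocols by *replication cuts* (Theorem 1).
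- We develop the oblivious replication cut policy, ORC, which is within $O(\log k)$ of this bound (Theorem 2). It yields an $O(\log k)$-approximation for the unrestricted problem of [5], also with processing limits.
- We develop a causal policy, ORC-C, which loses a further factor $O(\log h\log^3(T+1))$ (Theorem 3).
- We show that both policies need recomputation, and that causal execution without coding must lose $\Omega(\log\log h)$ in the worst case (Theorem 4).

Several tools are borrowed. Replication cuts come from circuit partitioning [13], and nested minimum cuts from Stone [14] and Topkis [15]. The hierarchies follow [8], [16], [17]. The converse adapts the pebbling argument for random oracles [18]. The causal policy uses regularization in the spirit of [19], Rademacher–Menshov chaining, and exponential radii as in [20]. Its lower bound adapts Meyerson's parking permit construction [21].

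Section II presents the model and Section III the cut bound. Section IV develops the policies, Section V gives lower bounds, and Section VI concludes.

## II. System Model

### A. Service DAG Model

A service DAG has a set $F$ of *functions* and a set $I$ of data *items*. Its *size* is $|F|+|I|$. Item $i$ has an integer volume $\xi_i\ge1$, one producer $\pi(i)\in F$, and any number of consumers in $F$. Function $f$ has workload $r_f\ge0$, and $r(A)=\sum_{f\in A}r_f$. Functions are deterministic and may be executed repeatedly.

*Sources* have no inputs and *sinks* have no outputs. Both have zero workload and are called *pinned*. Every function other than a source has an input, and every function has a directed path to a sink. The DAGs of [1] correspond to one consumer per item.

### B. Computing Network Model

The network is a connected undirected graph $G=(V,E)$ with $|V|\ge2$. Link $e$ has capacity $\mu_e>0$, shared by both directions. Node $u$ has processing capacity $\mu_u\ge0$, and some node has positive capacity. All data are rational.

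For $U\subseteq V$, let $\mu(U)$ be its total processing capacity and $\mu(\partial U)$ the total capacity of the links leaving it. A set $K\subseteq V$ of $k$ *terminals* is given. We write $H_k=\sum_{l\le k}1/l$ and use $\infty\cdot0=0$.

### C. Traffic Model

A commodity $c$ is a service DAG together with a terminal for each pinned function. Its request rate is $\theta_c$. Commodity sets are finite.

**Definition 1** (Replicated mapping). *A replicated mapping assigns a nonempty set of nodes to each function and a set of links to each item. A pinned function is assigned only its terminal. The links of item $i$ connect every node that executes a consumer of $i$ to a node that executes $\pi(i)$. Each execution of $f$ uses $r_f$ units of processing, and each link of $i$ carries $\xi_i$ units.*

Our benchmark allows much more. A *protocol* with symbol length $N$ and duration $D\ge1$ serves a batch of $n_c$ requests of each commodity $c$, under the following rules.

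- Item $i$ is a string of $\xi_iN$ bits. Source outputs are independent and uniform.
- Each unpinned function is an independent uniformly random map, shared by the requests of its service. A node accesses it only by calling it on arguments of the node's choice. The calls at $u$ have total workload at most $\mu_uD$.
- Communication proceeds in rounds with predetermined message lengths. Link $e$ carries at most $\mu_eDN$ bits in total.
- A node's messages, calls, and delivered values may depend arbitrarily on everything it has seen and on shared random bits.

**Definition 2** (Capacity region). *A vector $\boldsymbol\theta$ is achievable if there are protocols with $N\to\infty$ and $n_c/D\to\theta_c$ that deliver the correct inputs to all sinks with probability at least $1/2$, with $D$ and the number of calls bounded by $2^{o(N)}$. The capacity region $\Gamma$ is the closure of the set of achievable vectors.*

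By time sharing, $\Gamma$ contains the rates of every feasible packing of replicated mappings.

A policy has *congestion* at most $C$ at $\boldsymbol\theta$ if its expected load per unit time on every link and node is at most $C$ times the capacity. It then supports $\boldsymbol\theta/C$. A policy is *oblivious* if its treatment of a request depends only on the network, $K$, that request, and random bits.

**Definition 3** (Causal policy). *A staged commodity reveals its DAG as a sequence $\phi_1\subseteq\phi_2\subseteq\cdots$. Each stage adds functions together with their output items, and all inputs of an added function are present by that stage. A causal policy must execute every function of $\phi_t$ before it learns whether another stage follows and what that stage contains.*

A data-dependent service is represented by one staged commodity for each possible outcome. The outcome does not depend on the policy's random bits, since placement does not change computed values. The benchmark $\Gamma$ is defined by the final DAGs, so it has full knowledge of the future. Nodes may keep items until a request ends, and control messages are not charged.

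## III. A Cut Bound on the Capacity Region

### A. Replication Cuts

A set $A\subseteq F$ *imports* item $i$ if it contains a consumer of $i$ but not $\pi(i)$. Let $\operatorname{in}(A)$ be the total volume that $A$ imports.

**Definition 4** (Split). *A split for $U\subseteq V$ is a pair $(A,B)$ with $A\cup B=F$, where functions pinned in $U$ lie in $A\setminus B$ and the other pinned functions lie in $B\setminus A$. For $\lambda\in[0,\infty]$, the replication cut value of commodity $c$ is*
$$\sigma_c(U,\lambda)=\min_{(A,B)}\ \operatorname{in}(A)+\operatorname{in}(B)+\lambda\,r(A).$$

Here $A$ runs inside $U$, $B$ runs outside, and $A\cap B$ runs on both sides. The value is finite, since $A$ may consist of pinned functions only.

**Theorem 1.** *Every $\boldsymbol\theta\in\Gamma$ satisfies $\sum_c\theta_c\,r(F_c)\le\mu(V)$ and*
$$\sum_c\theta_c\,\sigma_c(U,\lambda)\le\mu(\partial U)+\lambda\mu(U)\qquad\text{for all }U\subseteq V,\ \lambda\in[0,\infty].\tag{1}$$

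The proof is in Appendix A.

### B. A Convex Relaxation

Fix $p\ge1$. For $a\in[0,1]^{F\cup I}$, define
$$\mathcal E(a,\lambda)=\sum_i\xi_i\,(a_i-a_{\pi(i)})_+^p+\lambda\sum_f r_f\,a_f^p .$$
Let $\lambda,\lambda'\in[0,\infty]$, with at least one equal to zero. The program $\Pi(U,\lambda,\lambda')$ minimizes $\mathcal E(a,\lambda)+\mathcal E(b,\lambda')$ over $a,b\in[0,1]^{F\cup I}$ subject to:

- $a_f+b_f\ge1$ for every function $f$;
- $a_i\ge a_g$ and $b_i\ge b_g$ whenever $g$ consumes $i$;
- $(a_f,b_f)=(1,0)$ if $f$ is pinned in $U$, and $(a_f,b_f)=(0,1)$ if $f$ is pinned outside $U$.

We order solutions coordinatewise by $z=(a,1-b)$. For $\lambda'=0$, each constraint either compares two coordinates of $z$ or fixes one at 0 or 1. An infinite $\lambda$ fixes $a_f=0$ whenever $r_f>0$. The remaining objective has the form
$$\Phi(z)=\sum_\nu w_\nu x_\nu^p,\qquad 0<w_\nu<\infty,\tag{2}$$
where each $x_\nu$ is a coordinate of $z$ or the positive part of a difference of two coordinates.

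**Lemma 1.** *The program $\Pi(U,\lambda_U,0)$ has a least minimizer $(a^U,b^U)$. These minimizers have the following properties.*

1. *If $W\subseteq U$ and $\lambda_W\ge\lambda_U$, then $a^W\le a^U$ and $b^U\le b^W$.*
2. *If $W\cap U=\emptyset$, then $a^W\le b^U$.*
3. *The optimum is at most $\sigma_c(U,\lambda_U)$. For $p=1$, the least minimizer is 0–1 valued, defines an optimal split, and is found by one minimum cut computation.*

*Proof.* Take minimizers $z_1$ of $\Pi(S_1,\lambda_1,\lambda_1')$ and $z_2$ of $\Pi(S_2,\lambda_2,\lambda_2')$, where $S_1\subseteq S_2$, $\lambda_1\ge\lambda_2$, and $\lambda_1'\le\lambda_2'$. Their coordinatewise minimum $z_1\wedge z_2$ is feasible for the first program. Their maximum $z_1\vee z_2$ is feasible for the second.

This exchange does not increase the sum of the two objectives. For the item terms, every convex $\psi$ satisfies
$$\psi(x\wedge x'-y\wedge y')+\psi(x\vee x'-y\vee y')\le\psi(x-y)+\psi(x'-y').$$
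For each workload term, the smaller variable receives the larger multiplier. Hence $z_1\wedge z_2$ minimizes the first program.

Taking the two programs equal shows that the compact set of minimizers is closed under minima, so it has a least element. In general, the least minimizer of the first program lies below every minimizer of the second. This proves part 1. It also proves part 2, because $(b^U,a^U)$ minimizes $\Pi(V\setminus U,0,\lambda_U)$.

For part 3, a split gives a 0–1 solution of equal cost: set each item variable to the maximum over its consumers. Conversely, a 0–1 solution gives a split of no greater cost. Now let $p=1$ and let $z$ be the least minimizer. For $\tau$ uniform on $(0,1]$, the vector $\mathbf 1[z\ge\tau]$ is feasible and has expected objective $\Phi(z)$. The outcome $\mathbf 1[z=1]$ has positive probability, so it is optimal. It lies below $z$ and therefore equals $z$. Minimizing (2) over 0–1 vectors is a minimum cut problem, and $z$ is its smallest optimal source side. ∎

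## IV. Oblivious Policies for Service DAGs

Both policies sample a hierarchy of network cuts, choose a split for each cut, and assemble the splits into one execution.

### A. Hierarchies

A *hierarchy* $\mathcal H$ is a laminar family of nonempty *clusters* $U\subseteq V$ that includes $V$ and every singleton terminal. We view it as a tree rooted at $V$. Each cluster has a *site* $s(U)\in U$. Each $U\ne V$ also has a network path $P_U$ from $s(U)$ to the site of its parent. Define
$$\lambda_U=\max_{U'\in\mathcal H,\ U'\supseteq U}\frac{\mu(\partial U')}{\mu(U')},\tag{3}$$
with $\lambda_U=\infty$ if $\mu(U)=0$. Smaller clusters have larger multipliers, as Lemma 1 requires.

Splits $(A_U,B_U)$ for the clusters $U\ne V$ are *consistent* if:

- $W\subseteq U$ implies $A_W\subseteq A_U$ and $B_U\subseteq B_W$;
- $W\cap U=\emptyset$ implies $A_W\subseteq B_U$.

Set $A_V=F$ and
$$C_U=A_U\cap\bigcap_{W\text{ child of }U}B_W.\tag{4}$$

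**Lemma 2.** *For consistent splits, executing $C_U$ at $s(U)$ for every $U$ extends to a replicated mapping. An item travels along $P_U$ toward $s(U)$ only if $A_U$ imports it, and away from $s(U)$ only if $B_U$ imports it. One transmission suffices in either case.*

*Proof.* Deleting the tree edge above $U$ leaves two *sides*. Label the side containing $U$ by $A_U$ and the other by $B_U$. Consistency says that larger sides have larger labels. The labels of opposite sides cover $F$. For a tree node $X$, the set $C_X$ is the intersection, over the edges at $X$, of the labels of the sides containing $X$.

We claim that $f$ is in the label of a side $\Sigma$ exactly when $f\in C_X$ for some $X\in\Sigma$.

Suppose that $f\in C_X$ with $X\in\Sigma$. Take the first edge on the path from $X$ out of $\Sigma$. Its side containing $X$ lies within $\Sigma$, so $f$ is in the label of $\Sigma$.

Conversely, take a minimal side $\Sigma'\subseteq\Sigma$ whose label contains $f$. Let $X\in\Sigma'$ be the endpoint of its defining edge. For every other edge at $X$, the far side is a proper subset of $\Sigma'$, so its label omits $f$. The label of the near side then contains $f$. Thus $f\in C_X$, which proves the claim.

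It follows that $m(f)=\{X:f\in C_X\}$ is nonempty. For a pinned function, it consists of the singleton cluster of its terminal. It is also connected. Indeed, if $X$ lies between two members of $m(f)$, then for each edge at $X$, the side containing $X$ contains one of them.

Multicast item $i$ along the tree from $m(\pi(i))$ to the tree nodes that execute its consumers. Since $m(\pi(i))$ is connected, the receiving side of each edge used contains a consumer and no producer. By the claim, its label imports $i$. ∎

Call $U$ *top* if $U=V$ or its site differs from its parent's site. A node that is the site of several clusters executes each function only once. Define a load vector that depends only on $\mathcal H$:
$$L_e=\sum_{U\ne V:\ e\in P_U}\big(\mu(\partial U)+\lambda_U\mu(U)\big),\qquad L_u=2\sum_{U\text{ top}:\ s(U)=u}\mu(U).$$

**Lemma 3.** *Suppose that a policy executes the sets (4) for consistent splits and communicates along the paths $P_U$. Let $Y_U$ be the volume that a request sends along $P_U$. If*
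$$\mathbb E\big[Y_U+\lambda_U\,r(A_U)\big]\le\rho\,\sigma_c(U,\lambda_U)\tag{5}$$
*for some $\rho\ge1$, all $c$, and all $U\neq V$, then its expected load vector at any $\boldsymbol\theta\in\Gamma$ is at most $\rho L$.*

*Proof.* For links, multiply (5) by $\theta_c$, sum over $c$, and apply (1).

Every function executed at node $u$ belongs to $A_U$ for a top cluster $U$ with site $u$. If $U\ne V$ and $\mu(U)>0$, the expected workload of $A_U$ per unit time is at most
$$\rho\big(\mu(\partial U)/\lambda_U+\mu(U)\big)\le2\rho\,\mu(U).$$
If $\mu(U)=0$, then (5) forces $r(A_U)=0$ almost surely. For $U=V$, use the first inequality of Theorem 1. ∎

**Lemma 4.** *From the network and $K$, one can compute in expected polynomial time a distribution on polynomially many hierarchies such that $\mathbb E[L]\le576H_k\,\mu$ on every link and node.*

The proof is in Appendix B.

### B. The ORC Algorithm

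**Algorithm 1** ORC, for one request

1. Sample $\mathcal H$ from the distribution of Lemma 4.
2. For each $U\ne V$, find the least minimizer of $\Pi(U,\lambda_U,0)$ with $p=1$, and its split $(A_U,B_U)$.
3. Execute the replicated mapping of Lemma 2.

**Theorem 2.** *On every undirected network, for every set of commodities with terminals in $K$ and every $\boldsymbol\theta\in\Gamma$, the oblivious policy ORC has congestion at most $576H_k$.*

*Proof.* By Lemma 1, the splits are consistent and optimal. By Lemma 2, inequality (5) holds with $\rho=1$. Apply Lemma 3 and average over $\mathcal H$. ∎

*Complexity analysis.* The distribution is computed once per network. A hierarchy has fewer than $2|V|$ clusters, so a request needs fewer than $2|V|$ minimum cuts. Each is in a graph linear in the description of the DAG. Treewidth plays no role.

**Corollary 1.** *In expected polynomial time, one can find a feasible packing of replicated mappings whose total rate is at least $\max_{\boldsymbol\theta\in\Gamma}\sum_c\theta_c/(576H_k)$.*

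*Proof.* Compute the expected load vector $\ell^c$ of one request of commodity $c$ under ORC. Maximize $\sum_c\theta_c$ subject to $\sum_c\theta_c\ell^c\le\mu$ and $\boldsymbol\theta\ge0$. By Theorem 2, all of $\Gamma/(576H_k)$ is feasible for this LP. ∎

Setting all workloads to zero gives the approximation for the problem of [5].

### C. The ORC-C Algorithm

Suppose that every DAG has size at most $h\ge2$ and at most $T$ stages, with $h$ and $T$ known. Rerunning ORC at each stage may pay for $T$ different cuts, since minimum cuts can jump. We instead use an exponent slightly above one:
$$p=1+\frac1{2\lceil\log_2h\rceil}.$$
For rounding, define the distribution function
$$\Psi(\tau)=\frac{(T+1)^{2\tau}-1}{T}\quad(0\le\tau\le\tfrac12),\qquad\Psi(\tau)=1\quad(\tau>\tfrac12).$$

**Algorithm 2** ORC-C, for one request

1. Sample $\mathcal H$ from the distribution of Lemma 4. Set $A_U=B_U=\emptyset$ for all $U\ne V$.
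2. At stage $t$, draw an independent threshold $\tau_t$ from $\Psi$, shared by all clusters.
3. For each $U\ne V$, find the least minimizer $(a^U(t),b^U(t))$ of $\Pi(U,\lambda_U,0)$ for $\phi_t$.
4. Add to $A_U$ all functions with $a_f^U(t)\ge\tau_t$. Add to $B_U$ all functions with $b_f^U(t)\ge\tau_t$.
5. Execute the mapping of Lemma 2 for $\phi_t$, omitting executions and transmissions already performed. Return to step 2 if another stage follows.

**Theorem 3.** *On every undirected network, consider staged commodities with terminals in $K$, size at most $h$, and at most $T$ stages. For every $\boldsymbol\theta\in\Gamma$, the causal oblivious policy ORC-C has congestion $O(H_k\log h\log^3(T+1))$.*

The main step is to bound the fractional solutions over all stages at once. Fix $\mathcal H$, a cluster $U\ne V$, and a commodity $c$. Pad its sequence to $T$ stages by repeating the final DAG.

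Let $\Phi_t$ be the optimum at stage $t$, and let $x_\nu(t)$ be the corresponding terms in (2). Set $x_\nu(t)=0$ before term $\nu$ appears, and set $\Phi_0=0$. Write $x_\nu^*=\max_tx_\nu(t)$ and $J=\lfloor\log_2T\rfloor+1$.

**Lemma 5.** $\displaystyle\sum_\nu w_\nu x_\nu^*\le\big(4+4J^2\lceil\log_2h\rceil\big)\,\sigma_c(U,\lambda_U).$

*Proof.* *Step 1: comparing two stages.* Let $s<t$. The stage-$t$ solution, restricted to $\phi_s$, is feasible at stage $s$. Each $x_\nu$ is convex in $z$, so for $0\le\eta\le1$,
$$\sum_\nu w_\nu\big((1-\eta)x_\nu(s)+\eta x_\nu(t)\big)^p\ge\Phi_s.$$
Differentiating at $\eta=0$ gives
$$\sum_\nu w_\nu\,x_\nu(s)^{p-1}\big(x_\nu(t)-x_\nu(s)\big)\ge0.$$
For $x,y\ge0$, the weighted AM–GM inequality gives $(2-p)x^p+2(p-1)(xy)^{p/2}\ge p\,xy^{p-1}$. Equivalently,
$$x^p-y^p-p\,y^{p-1}(x-y)\ge(p-1)\big(x^{p/2}-y^{p/2}\big)^2.$$
Combining the last two displays yields
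$$(p-1)\sum_\nu w_\nu\big(x_\nu(t)^{p/2}-x_\nu(s)^{p/2}\big)^2\le\Phi_t-\Phi_s.\tag{6}$$
In particular, $\Phi_t$ is nondecreasing.

*Step 2: chaining.* Consider the dyadic intervals $[l2^j,(l+1)2^j]\subseteq[0,T]$, with integers $l,j\ge0$. Every $[0,t]$ is a concatenation of at most $J$ of them. By Cauchy–Schwarz,
$$(x_\nu^*)^p\le J\sum_{[s,s']\text{ dyadic}}\big(x_\nu(s')^{p/2}-x_\nu(s)^{p/2}\big)^2.$$
For each of the $J$ interval lengths, the right sides of (6) sum to at most $\Phi_T$. Therefore
$$\sum_\nu w_\nu(x_\nu^*)^p\le\frac{J^2\,\Phi_T}{p-1}.\tag{7}$$

*Step 3: removing the exponent.* If $x_\nu^*>h^{-2}$, then $x_\nu^*\le2(x_\nu^*)^p$ by the choice of $p$.

Now suppose that $x=x_\nu^*=x_\nu(t)\in(0,h^{-2}]$. This term measures an interval of length $x$ in $[0,1]$. Let $\chi:[0,1]\to[0,1]$ be the continuous map that fixes 0 and 1, is constant on this interval, and has slope $1/(1-x)$ elsewhere. Apply $\chi$ to every coordinate of the stage-$t$ solution $z$.

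The result is feasible, because $\chi$ is nondecreasing and fixes 0 and 1. Term $\nu$ vanishes, and every other $x_{\nu'}$ grows by a factor of at most $1/(1-x)$. Optimality gives $(1-x)^p\Phi_t\le\Phi_t-w_\nu x^p$, so $w_\nu x^p\le px\Phi_t$. Since $p\le3/2$,
$$w_\nu x\le p\,x^{2-p}\,\Phi_t\le2\sqrt x\,\Phi_T\le2\Phi_T/h.$$
There are at most $2h$ terms, so the small terms contribute at most $4\Phi_T$. Adding twice the bound (7) and using $\Phi_T\le\sigma_c(U,\lambda_U)$ proves the lemma. ∎

*Proof of Theorem 3.* Almost surely $0<\tau_t\le1/2$, so after step 4 each $(A_U,B_U)$ is a split of $\phi_t$. All clusters use the same thresholds, so Lemma 1 shows that the splits are consistent. Step 5 is therefore well defined. The sets $C_U$ only grow, so their final values account for all executions.

It remains to prove (5). Let $\kappa=2\ln(T+1)$. On $(0,1/2)$ we have $\Psi'=\kappa(\Psi+1/T)$. Hence, for $\alpha,\beta\in[0,1]$,
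$$\Pr[\beta<\tau_t\le\alpha]\le\kappa\,(\alpha-\beta)_+\big(\Psi(\alpha)+1/T\big).\tag{8}$$

Fix $U$ and an item $i$, and let $\nu$ be its term $(a_i-a_{\pi(i)})_+$. Give unrevealed variables the value zero. Say that $i$ *enters* at the first stage with $a_i(t)\ge\tau_t$.

Suppose that $A_U$ imports $i$ at some stage. A consumer of $i$ has then joined $A_U$, so $i$ has entered. The producer has not joined, so $a_{\pi(i)}(t)<\tau_t\le a_i(t)$ at the entry stage $t$.

Let $q_t$ be the probability that $i$ has not entered before stage $t$. The fractional solutions do not depend on the thresholds. By (8), the probability that $A_U$ ever imports $i$ is at most
$$\kappa\,x_\nu^*\sum_tq_t\big(\Psi(a_i(t))+1/T\big)\le2\kappa\,x_\nu^*.$$
The inequality holds because $\sum_tq_t\Psi(a_i(t))$ is the probability that $i$ enters at all.

The same argument applies to imports by $B_U$. With $\beta=0$, it also gives $\Pr[f\in A_U]\le2\kappa\max_ta_f(t)$. Each item crosses $P_U$ at most once in each direction, so
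$$\mathbb E\big[Y_U+\lambda_Ur(A_U)\big]\le2\kappa\sum_\nu w_\nu x_\nu^*.$$
Lemma 5 now gives (5) with $\rho=O(\log h\log^3(T+1))$. Lemmas 3 and 4 complete the proof. ∎

*Complexity analysis.* The ellipsoid method finds a feasible point within $2^{-l}$ of the optimum in time polynomial in $l$ and the input size [22]. Step 1 of Lemma 5 applies to any feasible point, so this approximates the optimal terms $x_\nu$ to exponential accuracy. The least minimizer is the least feasible $z$ whose terms are at most these $x_\nu$. It is given by shortest-path distances with lengths $x_\nu$, and so is approximated to exponential accuracy too. The thresholds have density at most $2\kappa$. Increasing the precision until all comparisons in step 4 of Algorithm 2 are decided therefore takes expected polynomial time.

**Remark 1.** *For full-duplex links with equal capacities in the two directions, Theorems 2 and 3 hold with a further factor of two. Any such protocol fits in the undirected network with doubled capacities. The theorems cannot extend to all directed networks, where oblivious routing already requires a ratio of $\Omega(\sqrt{|V|})$ [23].*

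## V. Lower Bounds

A service with one source, one item, and one sink is an ordinary routing demand. Every oblivious routing on the $k$-node square grid has competitive ratio $\Omega(\log k)$ [10], [24]. Thus Theorem 2 is tight up to a constant among oblivious policies that use replicated mappings. The next theorem addresses recomputation and causality.

**Theorem 4.** *Consider nodes $u,v$ joined by a link of capacity 1, with $\mu_u=0$ and $\mu_v=1$. Let $Z$ be any positive integer.*

1. *Some commodity with three unpinned functions has capacity at least $1/2$, while valid mappings achieve at most $1/Z$.*
2. *Some pair of two-stage chains has rates that valid mappings support, while every causal policy that forwards items and executes each function once has congestion at least $Z/2$.*
3. *For all large $h$, there are staged commodities of size at most $h$ and rates in $\Gamma$ at which every causal policy using replicated mappings has congestion $\Omega(\log\log h)$.*

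*Proof.* *Part 1.* Pin the source and the sink at $u$. The source sends volume 1 to $f_1$, which sends separate items of volume $Z$ to $f_2$ and $f_3$. Function $f_2$ sends volume 1 to $f_3$, which sends volume $Z$ to the sink. Function $f_2$ has workload 1, and the others have workload 0.

Since $f_2$ must run at $v$, a valid mapping cuts the undirected path $f_2,f_1,f_3,\text{sink}$ and sends at least $Z$. Running $f_1$ at both nodes and $f_3$ at $u$ sends only 2.

*Part 2.* In stage one, a source at $u$ sends volume 1 to a function $f$ of workload 0, whose output has volume $Z$. In stage two, the first commodity delivers this output to a sink at $u$. The second passes it to a function of workload 1, which sends volume 1 to a sink at $u$.

With advance knowledge, the two commodities send 0 and 2, respectively. Thus rates $(1/2,1/2)$ are feasible. A causal policy places $f$ before it can distinguish them. Either location forces one commodity to send $Z$.

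*Part 3.* We define a random tree-shaped service with zero workloads. Items at level $j$ have volume $2^j$, and a source at $v$ produces one item at level $d$. Each item at level $j\ge1$ independently has $n$ consumers with probability $2^{-n}$, for $n\ge1$. Each consumer produces one item at level $j-1$. Each level-0 item, or *leaf*, feeds a sink at $u$.

Each stage reveals the path to the next leaf in depth-first order. We stop after at most $2^d$ leaves, so the size is $O(d2^d)$. The finitely many outcomes are the commodities, with rates proportional to their probabilities.

Before truncation, and given the history, the current leaf is the last one below its level-$j$ ancestor with probability $2^{-j}$. Hence sending an item of volume $2^j$ serves at most $2^j$ current or future leaves in expectation. Every leaf requires itself or an ancestor to have been sent by its stage. The expected causal traffic is therefore at least the expected number of leaves, which is
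$$2^d\big(1-(1-2^{-d})^{2^d}\big)\ge2^{d-1}.$$

With advance knowledge, one can either send an item or handle its children separately. Without truncation, this costs $2^jR_j$ at level $j$. Here $R_0=1$ and $R_j=\min\{1,S_j\}$, where $S_j$ is half the sum of the children's values $R_{j-1}$. Let $\gamma_j=\mathbb E R_j>0$. The mean number of children is 2, so
$$\gamma_j=\gamma_{j-1}-\mathbb E(S_j-1)_+.$$
Put $n=\lceil4/\gamma_d\rceil$. Conditioning on $n$ children and applying Jensen's inequality gives
$$\mathbb E(S_j-1)_+\ge2^{-n}(n\gamma_{j-1}/2-1)\ge2^{-n}.$$
Thus $d\,2^{-n}\le1$, which implies $\gamma_d=O(1/\log d)$. Truncation does not increase this cost, so a total rate of $1/(2^d\gamma_d)$ is achievable. At that rate, causal congestion is at least $1/(2\gamma_d)=\Omega(\log\log h)$, taking $d=\Theta(\log h)$. ∎

## VI. Conclusion

On undirected networks, recomputation and multicast achieve the black-box capacity region of service DAGs within a factor $O(\log k)$. One distribution of hierarchies serves all DAGs and all traffic, and revealing the DAG at run time costs a further polylogarithmic factor. The exact cost of causality remains open: our bounds for policies using replicated mappings are $\Omega(\log\log h)$ and $O(\log h\log^3(T+1))$. Storage limits and deadlines also remain to be addressed.

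## Appendix A: Proof of Theorem 1

It suffices to treat achievable $\boldsymbol\theta$ and finite $\lambda$, since $\sigma_c(U,\lambda)=\sigma_c(U,\infty)$ for large $\lambda$.

Fix the shared random bits so that the success probability remains at least $1/2$. View the batch as one DAG with $n=O(D)$ function instances. Treat reading a source and delivering to a sink as calls made by the corresponding terminal. Let $Q=2^{o(N)}$ bound the total number of calls.

We sample the experiment as follows. Draw an independent uniform *true value* for every item instance, and an independent random *background map* for every unpinned function. Then overwrite the map at the true argument of each instance with that instance's true outputs.

This experiment can be coupled with the original one to agree unless two instances of one function have the same true argument. Such a *collision* has probability at most $n^2\,2^{-N}=o(1)$.

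For $S\subseteq V$, let $A(S)$ be the set of instances that some node of $S$ calls on their true arguments. Let $b_S$ be the number of bits entering $S$. We claim that
$$\Pr\big[\text{no collision, and }N\operatorname{in}(A(S))>b_S+n\log_2(Q+1)+3\big]\le\tfrac18.\tag{9}$$

Order the calls made in $S$ by round, then by node, then by local order. A *record* lists the bits entering $S$ and, for each instance, the position of its first true call in $S$, if any. There are at most $2^{b_S}(Q+1)^n$ records.

Fix a record, and let $A$ be the set of instances for which it lists a call. Given the background maps and the true outputs of $A$, replay the nodes of $S$ using the recorded incoming bits. Answer the listed calls with true outputs, repeated calls as before, and all other calls from the background maps.

If the record is the actual one and there is no collision, the replay is exact. The arguments of the listed calls then reveal all items imported by $A$. These items have no producer in $A$, so their values are independent of everything used in the replay. The record therefore occurs without collision with probability at most $2^{-N\operatorname{in}(A)}$. A union bound proves (9).

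Apply (9) to $U$, $V\setminus U$, and $V$. Since $1/2-3/8-o(1)>0$, some successful run has no collision and satisfies all three bounds. Put $A=A(U)$ and $B=A(V\setminus U)$. Since $n\log_2(Q+1)=o(DN)$,
$$\operatorname{in}(A)+\operatorname{in}(B)\le D\mu(\partial U)+o(D),\qquad\operatorname{in}(A\cup B)=o(D).$$

Thus, in all but $o(D)$ requests, $A\cup B$ imports nothing. In these requests it contains the sinks and hence every function, so $(A,B)$ restricts to a split. Distinct instances require distinct calls, so $r(A)\le D\mu(U)$ and $r(A\cup B)\le D\mu(V)$. Sum over these requests, divide by $D$, and let $N\to\infty$. Both inequalities follow. ∎

## Appendix B: Proof of Lemma 4

Let $\mathcal R$ consist of the links and the nodes of positive capacity, and put $\alpha=192H_k$. Given positive prices $y_j$ for $j\in\mathcal R$, we first construct a hierarchy with
$$\sum_{j\in\mathcal R}y_jL_j\le\alpha\sum_{j\in\mathcal R}y_j\mu_j\tag{10}$$
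and with $L_u=0$ at nodes of zero capacity.

*Clusters.* We use the decomposition of [16], with terminal centers as in [17]. Let $\operatorname{dist}$ be the shortest-path metric of the link prices. Scale all prices so that distinct nodes are at distance at least 1.

Choose a random order of the terminals and an independent uniform $\beta\in[1/2,1)$. At level $l\ge0$, label each node by the first terminal within distance $\beta2^l$, or by "none". Stop at a level where $2^{l-1}$ exceeds the diameter. A level-$l$ cluster is a class of nodes whose labels agree at every level from $l$ upward, provided that the class contains a terminal.

These clusters form a laminar family that includes $V$ and all singleton terminals. Identify clusters that are equal as sets. For $U\ne V$, put $\Delta_U=2^{l+2}$, where $l$ is its highest level. Its parent has diameter at most $\Delta_U$. We take $P_U$ to be a shortest path, so its price is at most $\Delta_U$ for any choice of sites.

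*Link prices.* For a link $e=uv$, let $l^*$ be the highest level at which its endpoints have different labels. If there is none, no cluster separates them, and we read $2^{l^*}$ as zero. At most two clusters per level separate the endpoints, so
$$\sum_{U:\,e\in\partial U}\Delta_U\le16\cdot2^{l^*}.$$

If the labels differ at level $l$, the first terminal whose ball meets $\{u,v\}$ has exactly one of them in its ball. Consider the $i$th nearest terminal to $\{u,v\}$. For it to play this role, $\beta2^l$ must lie in a fixed interval of length at most $\operatorname{dist}(u,v)$. It must also precede the $i-1$ nearer terminals, which independently has probability $1/i$.

The radii $\beta2^l$ are uniform on disjoint intervals of lengths $2^{l-1}$. Summing over levels and terminals gives $\mathbb E[2^{l^*}]\le2H_k\operatorname{dist}(u,v)$. Therefore
$$\mathbb E\sum_{U\ne V}\Delta_U\,\mu(\partial U)\le32H_k\sum_ey_e\mu_e.$$

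The clusters containing a given node have distinct levels, so $\sum_{W\subseteq U}\Delta_W\mu(W)\le2\Delta_U\mu(U)$. Bounding the maximum in (3) by a sum gives
$$\sum_{W\ne V}\Delta_W\lambda_W\mu(W)\le\sum_{U\ne V:\ \mu(U)>0}\frac{\mu(\partial U)}{\mu(U)}\sum_{W\subseteq U}\Delta_W\mu(W)\le2\sum_{U\ne V}\Delta_U\mu(\partial U).$$
Hence $\mathbb E\sum_ey_eL_e\le96H_k\sum_ey_e\mu_e$. By Markov's inequality, the link part of (10) holds after at most two samples in expectation.

*Sites and node prices.* Round each node price up to a power of two, denoted $\bar y_u$. Give nodes of zero capacity a still larger power of two. Let $\bar y(U)=\min_{u\in U}\bar y_u$.

Choose sites from the leaves upward. If some children $W$ of $U$ have $\bar y(W)=\bar y(U)$, use the site of such a child with the most terminals. Otherwise, use any node of $U$ with rounded price $\bar y(U)$. A node of zero capacity is then a site only for clusters of zero capacity, so its load is zero.

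For a top cluster $U\ne V$, the parent either has price at most $\bar y(U)/2$ or has at least twice as many terminals. Consider the top clusters containing a node $u$. Those of the first kind, together with $V$, have total price at most $2\bar y_u$. At most $\log_2k$ are of the second kind, each of price at most $\bar y_u$. Thus
$$\sum_{u\in\mathcal R}y_uL_u\le2\sum_{U\text{ top}}\bar y(U)\mu(U)\le4(2+\log_2k)\sum_{u\in\mathcal R}y_u\mu_u.$$
Since $4(2+\log_2k)\le\alpha$, this proves (10).

*Mixing hierarchies.* We use multiplicative weights as in [8], [25]. Let $M=|\mathcal R|\ge2$, and start with weights $\omega_j=1$. In each round, apply (10) with $y_j=\omega_j/\mu_j$, and set
$$g_j=\frac{L_j}{\alpha\mu_j},\qquad\eta=\min\Big\{1,\ \frac1{\max_jg_j}\Big\}.$$
Give the hierarchy mass $\eta$, and multiply each $\omega_j$ by $1+\eta g_j$. Stop once the total mass $m$ is at least $\ln M$.

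By (10), each round multiplies $\sum_j\omega_j$ by at most $1+\eta$. Since $1+x\ge2^x$ on $[0,1]$,
$$2^{\sum\eta g_j}\le\omega_j\le Me^m\le e^{2m},$$
where the sum is over rounds. Thus $\sum\eta g_j\le3m$, and normalizing the masses gives $\mathbb E[L_j]\le3\alpha\mu_j=576H_k\mu_j$.

Each round has $\eta=1$ or doubles some weight, and $m\le\ln M+1$. There are therefore $O(M\log M)$ rounds. ∎
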